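\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\Mr}{\mathcal{M}_{\le\vr}}
\newcommand{\Mm}{\mathcal{M}_{\le\vm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
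\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{First-order methods on bounded-rank tensors converging to\\ fixed points of projected gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Peng, and Yuan gave first-order methods on tensors of bounded Tucker rank whose accumulation points are Bouligand stationary. Projected gradient descent has a stronger guarantee: it accumulates at fixed points for a stepsize determined by the Lipschitz constant $L$ of the gradient. Its projections, however, are NP-hard to compute. We obtain a guarantee of this kind with polynomial-time iterations. For tensors of order $d$ and size $n\times\cdots\times n$, and for every rank parameter, our method accumulates only at fixed points of the exact projected gradient map with stepsize $c_d\,n^{-(d-2)/2}/L$. The whole sequence converges if the objective is semialgebraic or analytic. A second method reaches tolerance $\eps$ in $O(\eps^{-2})$ gradient evaluations, independently of $n$. We also show that the largest stepsize attainable in polynomial time is determined, up to a factor depending only on $d$, by the best approximation ratio for rank-restricted tensor norms. The results rest on a global inequality for Tucker tensor varieties whose constants depend only on $d$.
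\end{abstract}

\section{Introduction}
Let $f:\R^{n_1\times\cdots\times n_d}\to\R$ be continuously differentiable, with $d\ge2$, and let $\vr=(r_1,\dots,r_d)$ be a tuple of positive integers. We study the problem
\begin{equation}\label{eq:P}
\min_{\X}\ f(\X)\quad\text{s.\,t.}\quad
\X\in\Mr:=\{\X\in\R^{n_1\times\cdots\times n_d}:\operatorname{rank}(X_{(k)})\le r_k,\ k=1,\dots,d\},
\end{equation}
where $X_{(k)}$ is the mode-$k$ unfolding of $\X$. A feasible point is \emph{Bouligand stationary} if the tangent cone of the Tucker tensor variety $\Mr$ at that point contains no descent direction.

Our goal is a stronger property. Given $\lambda>0$, a feasible point is \emph{$\lambda$-stationary} if
\begin{equation}\label{eq:fixed}
\X\in\mathrm{P}_{\le\vr}\big(\X-\lambda^{-1}\nabla f(\X)\big),
\end{equation}
where $\mathrm{P}_{\le\vr}$ is the metric projection onto $\Mr$. Beck and Eldar~\cite{BE} introduced this notion for sparse vectors. If $\nabla f$ is $L$-Lipschitz, then every global minimizer is $L$-stationary. Condition~\eqref{eq:fixed} compares $\X$ with all feasible points. It implies Bouligand stationarity, and for a prescribed $\lambda$ it also excludes some strict local minimizers; see Section~\ref{sec:example}.

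\paragraph{Related work and motivation}
For matrices, Schneider and Uschmajew~\cite{SU} analyzed line searches along tangent directions, with and without retraction. Levin, Kileel, and Boumal~\cite{LKB} showed that such a search can converge to a non-stationary point while its stationarity measure tends to zero, an event they named an apocalypse. Rank reduction prevents this~\cite{OA23,OGA}, and it can be done cheaply and with a rate for the stationarity measure~\cite{OA24}.

For Tucker tensors, tangent cones and optimality conditions are studied in~\cite{GPY25,LQ,YGY}. The work closest to ours is that of Gao, Peng, and Yuan~\cite{GPY}. Their methods GRAP-R and rfGRAP-R run a line search from each of several truncations of the iterate, selected by a singular value threshold. Their main theorems state that all accumulation points are Bouligand stationary if $\nabla f$ is locally Lipschitz and the sublevel set is compact. These theorems give no bound on $\lambda$ in~\eqref{eq:fixed}, no iteration complexity, and no convergence of the whole sequence.

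Projected gradient descent (PGD) has all three properties under standard assumptions~\cite{ABS,TSP,OW}. It also accumulates at Bouligand stationary points when $\nabla f$ is only continuous~\cite{OW}. For $d=2$ its iterations are singular value decompositions (SVDs). For $d\ge3$, computing $\mathrm{P}_{\le\vr}$ is NP-hard even in rank one~\cite{HL}. We know of no earlier method for~\eqref{eq:P} with $d\ge3$ that has polynomial-time iterations and attains~\eqref{eq:fixed} for a $\lambda$ known in advance. There are three obstacles.
\begin{enumerate}
\item The higher-order SVD~\cite{DDV} approximates the distance to $\Mr$ within a factor $\sqrt d$. This gives no multiplicative control of the decrease achieved by a projected gradient step.
\item Angle conditions on the tangent cone describe only infinitesimal moves. The curvature bound used in~\cite{GPY} to pass to finite moves degenerates near rank-deficient points.
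\item A feasible point that disproves~\eqref{eq:fixed} may rotate many singular directions of $\X$, in several modes and by very different angles.
\end{enumerate}

\paragraph{Contribution}
We prove a global inequality on $\Mr$ (Proposition~\ref{prop:global}). Up to a factor depending only on $d$, it reduces~\eqref{eq:fixed} to finitely many comparisons between blocks of the gradient and tails of the singular values of $\X$. These comparisons lead to a \emph{rank-exchange step}, which discards trailing singular directions and inserts a low-rank part of a gradient block. The low-rank part is supplied by any subroutine with approximation ratio $\alpha$ (Definition~\ref{def:oracle}). Matrix SVDs achieve $\alpha=\sqrt{n_3\cdots n_d}$. Put
\begin{equation}\label{eq:K}
K:=2^{d/2}d^{3/2}\alpha,\qquad \bar r:=r_1+\cdots+r_d,\qquad
\Delta:=f(\X^{(0)})-\inf_{\Mr}f,
\end{equation}
where $\X^{(0)}$ is the initial guess.

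Our main result is Theorem~\ref{thm:main}. Under the hypotheses of~\cite{GPY}, every accumulation point of the rank-exchange method is $\lambda$-stationary with $\lambda=O(KL)$. The factor $K$ involves neither the ranks nor the singular values of that point. Bouligand stationarity holds even without Lipschitz continuity. For semialgebraic or analytic $f$, the whole sequence converges, whether or not its limit is rank deficient (Theorem~\ref{thm:KL}).

A second method also raises small singular values. It attains~\eqref{eq:fixed} up to a tolerance $\eps$, with $\lambda=5KL$, in at most $1+10d\bar rL\Delta/\eps^2$ gradient evaluations. If $\lambda$ is allowed to grow by a factor $\sqrt{\bar r}$, the count drops to $1+10dL\Delta/\eps^2$ (Theorem~\ref{thm:complexity}). This is within a factor $O(d)$ of the lower bound for unconstrained optimization.

Finally, the factor $\alpha$ is necessary. Any polynomial-time method that attains~\eqref{eq:fixed} approximately yields a subroutine with ratio $2\lambda/L$ (Theorem~\ref{thm:sharp}). Thus, for fixed $d$, the best attainable values of $\lambda/L$ and of $\alpha$ agree up to constants.

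Several ingredients come from earlier work. The decomposition into $2^d$ blocks and the retraction-free directions are from~\cite{GPY25,GPY}. Truncating before a step is the idea of rank reduction~\cite{OA23,OGA}, and exchanges of rank-one terms appear in local search for matrices~\cite{SGS,AS}. The subroutine is a head approximation in the sense of Hegde, Indyk, and Schmidt~\cite{HIS}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and defines the subroutine. Section~\ref{sec:geometry} proves the global inequality and constructs the rank-exchange step. The two methods are analyzed in Sections~\ref{sec:rex} and~\ref{sec:lift}. Section~\ref{sec:sharp} examines the sharpness of the guarantees, and Section~\ref{sec:conclusion} concludes.

\section{Stationarity and restricted norms on Tucker tensor varieties}\label{sec:prelim}
This section introduces an approximate form of~\eqref{eq:fixed} and the subroutine used by both methods.

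\subsection{Notation and stationarity}
We write $[d]=\{1,\dots,d\}$ and $N=n_1\cdots n_d$. The Frobenius norm is $\|\cdot\|$, the closed ball of radius $\delta$ around $\X$ is $B[\X,\delta]$, and $P^\perp=I-P$ for an orthogonal projector $P$. The mode-$k$ product is defined by $(\X\times_kM)_{(k)}=MX_{(k)}$. It does not increase the rank of any unfolding.

Replacing $r_k$ by $\min\{r_k,n_k,\prod_{j\ne k}r_j\}$ leaves $\Mr$ unchanged. After finitely many such replacements, we may therefore assume that
\begin{equation}\label{eq:admissible}
r_k\le n_k\quad\text{and}\quad r_k\le\textstyle\prod_{j\ne k}r_j\qquad\text{for all }k\in[d].
\end{equation}
The tangent cone $\mathrm T_\X\Mr$ consists of the limits of $(\Y_i-\X)/t_i$ with $\Y_i\in\Mr$ and $t_i\downarrow0$. Bouligand stationarity means that $\ip{-\nabla f(\X)}{\V}\le0$ for all $\V\in\mathrm T_\X\Mr$.

\begin{definition}
Let $\eps\ge0$ and $\lambda>0$. A point $\X\in\Mr$ is \emph{$(\eps,\lambda)$-stationary} if
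\begin{equation}\label{eq:stat}
\ip{-\nabla f(\X)}{\Y-\X}\le\eps\|\Y-\X\|+\frac\lambda2\|\Y-\X\|^2\qquad\text{for all }\Y\in\Mr.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] A point is $(0,\lambda)$-stationary if and only if it is $\lambda$-stationary.
\item[(ii)] If $\X$ is $(\eps,\lambda)$-stationary, then $\ip{-\nabla f(\X)}{\V}\le\eps\|\V\|$ for all $\V\in\mathrm T_\X\Mr$. Moreover, with $s=1/(2\lambda)$, every $\Y\in\mathrm P_{\le\vr}(\X-s\nabla f(\X))$ satisfies $\|\Y-\X\|/s\le4\eps$.
\item[(iii)] If $\X_i$ is $(\eps_i,\lambda)$-stationary, $\X_i\to\X$, and $\eps_i\to0$, then $\X$ is $\lambda$-stationary.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\A=-\nabla f(\X)$. For (i), expand $\|\Y-\X-\A/\lambda\|^2\ge\|\A/\lambda\|^2$. For the first claim of (ii), divide~\eqref{eq:stat} by $t_i$ along a sequence defining $\V$. For the second, $\|\Y-\X-s\A\|\le\|s\A\|$ gives $\ip{\A}{\Y-\X}\ge\lambda\|\Y-\X\|^2$, so~\eqref{eq:stat} gives $\lambda\|\Y-\X\|\le2\eps$. For (iii), fix $\Y$ and pass to the limit in~\eqref{eq:stat}.
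\end{proof}

By (iii), this notion of approximate stationarity has no apocalypses, unlike the norm of the gradient projected onto the tangent cone.

\subsection{Restricted norms and head oracles}
For an integer tuple $0\le\vm\le\vr$, define
\[
\|\B\|_{\vm}:=\max\{\ip{\B}{\Z}:\Z\in\Mm,\ \|\Z\|\le1\}.
\]
This quantity is nondecreasing in $\vm$ and vanishes if some $m_k=0$. For $\vm=\mathbf 1:=(1,\dots,1)$ it is the tensor spectral norm. If $H_k$ is an orthogonal projector of rank at most $m_k$ for each $k$, then $\Z=\B\times_1H_1\cdots\times_dH_d$ lies in $\Mm$ and satisfies $\ip{\B}{\Z}=\|\Z\|^2$. Hence
\begin{equation}\label{eq:box}
\|\B\times_1H_1\cdots\times_dH_d\|\le\|\B\|_{\vm}.
\end{equation}

\begin{definition}\label{def:oracle}
Let $\alpha\ge1$. An \emph{$\alpha$-head oracle} takes $\B$ and $0\le\vm\le\vr$, and returns $\Z\in\Mm$ with $\|\Z\|\le1$ and $\ip{\B}{\Z}\ge\|\B\|_\vm/\alpha$.
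\end{definition}

The classical ratio for the spectral norm~\cite{HLZ} is available for all ranks.

\begin{lemma}\label{lem:slice}
A head oracle with $\alpha=\sqrt{n_3\cdots n_d}$ can be implemented with $n_3\cdots n_d$ SVDs of size $n_1\times n_2$.
\end{lemma}
\begin{proof}
Return $0$ if $\B=0$ or some $m_k=0$. Otherwise let $m=\min\{m_1,m_2\}$. For $j=(i_3,\dots,i_d)$, let $b_j$ be the norm of a best approximation of rank at most $m$ to the slice $\B(:,:,j)$. Every slice of a tensor $\Z\in\Mm$ has rank at most $m$, so
\[
\ip{\B}{\Z}\le\sum_jb_j\|\Z(:,:,j)\|\le\sqrt{n_3\cdots n_d}\,\|\Z\|\max_jb_j.
\]
Keep the approximation of a slice with largest $b_j$, set all other slices to zero, and normalize. The result has Tucker rank at most $(m,m,1,\dots,1)$, and its inner product with $\B$ is $\max_jb_j$.
\end{proof}

One may order the modes so that $n_1$ and $n_2$ are the largest dimensions. From now on, an $\alpha$-head oracle is fixed and $K$ is given by~\eqref{eq:K}.

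\section{A global inequality and rank-exchange steps}\label{sec:geometry}
We first bound a linear function on all of $\Mr$ in terms of restricted norms of its blocks. We then construct a step whose progress controls these norms.

\subsection{A global inequality}
Fix $\X\in\Mr$. For each $k\in[d]$, write
\[
X_{(k)}X_{(k)}^\top=U_k\Sigma_k^2U_k^\top,\qquad
\Sigma_k=\operatorname{diag}(\sigma_{k,1},\dots,\sigma_{k,r_k}),\qquad
\sigma_{k,1}\ge\cdots\ge\sigma_{k,r_k}\ge0,
\]
where $U_k$ has exactly $r_k$ orthonormal columns. If $X_{(k)}$ has rank less than $r_k$, the columns belonging to zero singular values are chosen arbitrarily.

Let $P_k\A=\A\times_kU_kU_k^\top$. Let $Q_k$ be the operator that projects every row of $A_{(k)}$ orthogonally onto the row space of $X_{(k)}$. Then $Q_k\X=\X$, and $Q_k$ commutes with all mode-$k$ products. That row space lies in $\bigotimes_{j\ne k}\spn(U_j)$, so $P_jQ_k=Q_kP_j=Q_k$ for $j\ne k$. Define the orthogonal projectors
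\[
\Pi_S:=\prod_{k\in S}P_k^\perp\prod_{k\notin S}P_k\quad(S\subseteq[d]),\qquad
\Gamma_0:=\Pi_\emptyset,\qquad\Gamma_k:=P_k^\perp Q_k\quad(k\in[d]).
\]
The $\Pi_S$ are mutually orthogonal and sum to the identity. The range of $\Gamma_k$ lies in that of $\Pi_{\{k\}}$ for $k\in[d]$, so $\Gamma_0,\dots,\Gamma_d$ are mutually orthogonal too. As in~\cite{GPY25,GPY}, they give retraction-free directions:
\begin{equation}\label{eq:rf}
\X+\Gamma_k\A\in\Mr\qquad\text{for all $\A$ and }k=0,\dots,d.
\end{equation}
Indeed, $\X+\Gamma_0\A\in\bigotimes_k\spn(U_k)$. For $k\ge1$, we have $\X+\Gamma_k\A=\X\times_k(I+M)$ with $M=(I-U_kU_k^\top)A_{(k)}X_{(k)}^\dagger$.

For $0\le m\le r_k$ and a level $\ell\ge0$, let
\[
\tau_k(m):=\Big(\sum_{j=1}^m\sigma_{k,r_k+1-j}^2\Big)^{1/2},\qquad
m_k(\ell):=\max\{m:\tau_k(m)\le\ell\}.
\]
Thus $m_k(\ell)$ is the number of directions that can be removed from mode $k$ with error at most $\ell$. Let $\vm(S,\ell)$ be the tuple with entries $m_k(\ell)$ for $k\in S$ and $r_k$ for $k\notin S$.

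To compare $\X$ with another point $\Y\in\Mr$, we use coordinates adapted to the principal angles between their mode spaces. Choose $V_k$ with $r_k$ orthonormal columns whose span contains the columns of $Y_{(k)}$, and put
\[
H_k\A:=\A\times_kV_kV_k^\top,\qquad C_k:=(I-U_kU_k^\top)V_k.
\]
Let $1\ge\theta_{k,1}\ge\cdots\ge\theta_{k,r_k}\ge0$ be the singular values of $C_k$. Extend the columns of $U_k$ to an orthonormal basis of $\R^{n_k}$ by eigenvectors of $C_kC_k^\top$. Call the added vectors \emph{outer}, and give an outer vector $w$ the \emph{weight} $\|C_k^\top w\|$. The nonzero weights are exactly the nonzero $\theta_{k,j}$, with multiplicity.

Write $\A_i$ for the coordinate of a tensor $\A$ at a multi-index $i$ in the resulting product basis. Let $S(i)$ be the set of modes in which $i$ selects an outer vector. Let $\mu_i$ be the smallest weight of these outer vectors, with $\mu_i=0$ if $S(i)=\emptyset$.

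\begin{lemma}\label{lem:angles}
Let $\D=\Y-\X$ and $\W=\D-\sum_{k=0}^d\Gamma_k\D$. Then $\W_i=0$ whenever $\mu_i=0$, and
\begin{equation}\label{eq:angles}
\sum_{i:\,\mu_i>0}\frac{\W_i^2}{\mu_i^2}\le\sum_{k=1}^d\|H_k\D\|^2,\qquad
\sum_{j=1}^{r_k}\theta_{k,j}^2\,\sigma_{k,r_k+1-j}^2\le\|H_k^\perp\D\|^2\quad(k\in[d]).
\end{equation}
\end{lemma}
\begin{proof}
Since $\Pi_\emptyset\W=0$, we have $\W_i=0$ when $S(i)=\emptyset$. Fix $k\in[d]$. For every $j\ne k$, including $j=0$, we have $P_k^\perp\Gamma_j=0$. Hence $P_k^\perp\W=P_k^\perp Q_k^\perp\D$. Also,
\[
Q_k^\perp\D=Q_k^\perp\Y=H_kQ_k^\perp\Y=H_kQ_k^\perp\D.
\]
It follows that $(P_k^\perp\W)_{(k)}=C_kF_k$, where $F_k=V_k^\top(Q_k^\perp\D)_{(k)}$ and $\|F_k\|=\|Q_k^\perp H_k\D\|\le\|H_k\D\|$.

For an outer vector $w$ of mode $k$, this gives $w^\top W_{(k)}=(C_k^\top w)^\top F_k$, which vanishes if $w$ has weight zero. The vectors $C_k^\top w$ are mutually orthogonal, because the outer vectors are orthonormal eigenvectors of $C_kC_k^\top$. By Bessel's inequality,
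\[
\sum_{w:\,C_k^\top w\ne0}\frac{\|w^\top W_{(k)}\|^2}{\|C_k^\top w\|^2}\le\|F_k\|^2\le\|H_k\D\|^2.
\]
Sum over $k$. If $\mu_i>0$, then $\W_i^2$ appears on the left once for each $k\in S(i)$, and one of its coefficients is $\mu_i^{-2}$. This proves the first inequality.

For the second, $H_k^\perp\D=-H_k^\perp\X$. With the square matrix $O=U_k^\top V_k$, we obtain
\[
\|H_k^\perp\D\|^2=\tr\big(\Sigma_k^2(I-OO^\top)\big).
\]
The matrix $I-OO^\top$ has the same eigenvalues as $I-O^\top O=C_k^\top C_k$, namely the $\theta_{k,j}^2$. The trace of a product of two symmetric matrices is at least the sum of the products of their eigenvalues taken in opposite orders. This gives the claim.
\end{proof}

The two right-hand sides in~\eqref{eq:angles} are complementary parts of $\D$. We combine them by integrating over the weights, which handles all angles at once and loses no factor depending on the ranks.

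\begin{proposition}[global inequality]\label{prop:global}
Let $\X\in\Mr$, let $\A$ be a tensor, and put $g=(\sum_{k=0}^d\|\Gamma_k\A\|^2)^{1/2}$. Suppose that $b,c\ge0$ satisfy
\begin{equation}\label{eq:blocks}
\|\Pi_S\A\|_{\vm(S,\ell)}\le b+c\,\ell\qquad\text{for all nonempty $S\subseteq[d]$ and all }\ell\ge0.
\end{equation}
Then, for every $\Y\in\Mr$,
\[
\ip{\A}{\Y-\X}\le\big(g+2^{d/2}\sqrt d\,b\big)\|\Y-\X\|+\frac{2^{d/2}d\,c}{2}\|\Y-\X\|^2.
\]
\end{proposition}
\begin{proof}
Use the notation of Lemma~\ref{lem:angles}. Put $p=\sum_k\|H_k\D\|^2$ and $q=\sum_k\|H_k^\perp\D\|^2$, so that $p+q=d\|\D\|^2$. For $u\in(0,1)$, let
\[
J_k(u):=\#\{j:\theta_{k,j}^2>u\},\qquad
\ell(u):=\Big(\sum_{k=1}^d\tau_k(J_k(u))^2\Big)^{1/2}.
\]
Then $J_k(u)\le m_k(\ell(u))$. Since $j\le J_k(u)$ holds exactly when $u<\theta_{k,j}^2$, Lemma~\ref{lem:angles} gives
\begin{equation}\label{eq:integral}
\int_0^1\ell(u)^2\,du=\sum_{k=1}^d\sum_{j=1}^{r_k}\theta_{k,j}^2\,\sigma_{k,r_k+1-j}^2\le q.
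\end{equation}

Fix a nonempty $S$. The multi-indices with $S(i)=S$ and $\mu_i^2>u$ form a Cartesian product. It has $J_k(u)$ elements in each mode $k\in S$ and $r_k$ elements in every other mode, and the corresponding basis tensors lie in the range of $\Pi_S$. By~\eqref{eq:box} and~\eqref{eq:blocks},
\[
\sum_{i:\,S(i)=S,\ \mu_i^2>u}\A_i^2\le\|\Pi_S\A\|_{\vm(S,\ell(u))}^2\le(b+c\,\ell(u))^2.
\]
Sum over $S$ and integrate over $u$. By Minkowski's inequality and~\eqref{eq:integral},
\[
\sum_i\mu_i^2\A_i^2=\int_0^1\sum_{i:\,\mu_i^2>u}\A_i^2\,du\le2^d\,(b+c\sqrt q)^2.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:angles} now give
\[
\ip{\A}{\W}=\sum_{i:\,\mu_i>0}(\mu_i\A_i)\frac{\W_i}{\mu_i}
\le2^{d/2}\big(b\sqrt p+c\sqrt{pq}\big)
\le2^{d/2}\Big(b\sqrt d\,\|\D\|+\frac{cd}2\|\D\|^2\Big).
\]
Finally, $\ip{\A}{\D-\W}=\ip{\sum_k\Gamma_k\A}{\D}\le g\|\D\|$.
\end{proof}

\subsection{Rank-exchange steps}\label{sec:step}
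Fix $\X\in\Mr$ and a tensor $\A$. An \emph{exchange pair} $(S,\ell)$ consists of a nonempty set $S\subseteq[d]$ and a level $\ell\in\{\tau_k(m):k\in S,\ 1\le m\le r_k\}$. There are at most $2^d\bar r$ such pairs. Each determines a truncation and a direction.

The truncation $\X_{S,\ell}$ is obtained by projecting $\X$, in each mode $k\in S$, onto the first $r_k-m_k(\ell)$ columns of $U_k$. Commuting orthogonal projectors $R_k$ satisfy $I-\prod_kR_k\preceq\sum_k(I-R_k)$. Therefore
\begin{equation}\label{eq:trunc}
\|\X_{S,\ell}-\X\|\le\sqrt d\,\ell,\qquad\X_{S,\ell}-\X\in\operatorname{range}(\Gamma_0).
\end{equation}
Let $\Z$ be the output of the oracle on $\Pi_S\A$ and $\vm(S,\ell)$. The direction $\V_{S,\ell}$ is the orthogonal projection of $\A$ onto the span of $\Pi_S\Z$. Since $\|\Pi_S\Z\|\le1$,
\begin{equation}\label{eq:dir}
\ip{\A}{\V_{S,\ell}}=\|\V_{S,\ell}\|^2,\qquad
\|\V_{S,\ell}\|\ge\ip{\A}{\Pi_S\Z}\ge\|\Pi_S\A\|_{\vm(S,\ell)}/\alpha.
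\end{equation}

For a stepsize $s>0$, the \emph{candidates} are
\[
\X+s\Gamma_k\A\quad(k=0,\dots,d)\qquad\text{and}\qquad
\X_{S,\ell}+s\V_{S,\ell}\quad\text{for all exchange pairs }(S,\ell).
\]
The first family is feasible by~\eqref{eq:rf}. In the second, the mode-$k$ rank is at most $(r_k-m_k(\ell))+m_k(\ell)$ for $k\in S$. For $k\notin S$, the mode-$k$ fibers of both summands lie in $\spn(U_k)$. So all candidates are feasible.

We compare the candidates by the model decrease
\[
\phi_s(\Y):=\ip{\A}{\Y-\X}-\frac1{2s}\|\Y-\X\|^2,
\]
which the exact projection of $\X+s\A$ maximizes over all of $\Mr$. Let $\Y(s)$ be a candidate with the largest value of $\phi_s$, and define $\gamma(s)\ge0$ by
\[
\phi_s(\Y(s))=\frac s2\gamma(s)^2.
\]
This is possible because $\phi_s(\X+s\Gamma_k\A)=\frac s2\|\Gamma_k\A\|^2\ge0$. If $\gamma(s)=0$, then $\X$ itself is a best candidate, and we take $\Y(s)=\X$.

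\begin{proposition}\label{prop:step}
Let $s>0$ and $\gamma=\gamma(s)$. Then $\|\Y(s)-\X\|\le2s\|\A\|$ and
\begin{equation}\label{eq:descent}
\ip{\A}{\Y(s)-\X}=\frac s2\gamma^2+\frac1{2s}\|\Y(s)-\X\|^2\ge\gamma\|\Y(s)-\X\|.
\end{equation}
For $k=0,\dots,d$, all nonempty $S$, and all $\ell\ge0$,
\begin{equation}\label{eq:control}
\|\Gamma_k\A\|\le\gamma,\qquad
\|\Pi_S\A\|_{\vm(S,\ell)}\le\alpha\big(\gamma+\sqrt d\,\ell/s\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
\ip{\A}{\Y-\X}\le K\Big(\gamma\|\Y-\X\|+\frac1{2s}\|\Y-\X\|^2\Big)\qquad\text{for all }\Y\in\Mr.
\end{equation}
\end{proposition}
\begin{proof}
The identity in~\eqref{eq:descent} is the definition of $\gamma$, and the inequality is that of arithmetic and geometric means. The identity also gives $\|\Y(s)-\X\|^2\le2s\|\A\|\|\Y(s)-\X\|$. Comparing $\Y(s)$ with $\X+s\Gamma_k\A$ gives $\|\Gamma_k\A\|\le\gamma$.

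Let $(S,\ell)$ be an exchange pair and put $e=\|\X_{S,\ell}-\X\|$. The tensors $\X_{S,\ell}-\X$ and $\V_{S,\ell}$ lie in the orthogonal ranges of $\Pi_\emptyset$ and $\Pi_S$. Hence
\[
\frac s2\gamma^2\ge\phi_s(\X_{S,\ell}+s\V_{S,\ell})
=\ip{\Gamma_0\A}{\X_{S,\ell}-\X}-\frac{e^2}{2s}+\frac s2\|\V_{S,\ell}\|^2
\ge-\gamma e-\frac{e^2}{2s}+\frac s2\|\V_{S,\ell}\|^2.
\]
Thus $\|\V_{S,\ell}\|\le\gamma+e/s$. With~\eqref{eq:trunc} and~\eqref{eq:dir}, this proves~\eqref{eq:control} for exchange pairs. For any other $\ell\ge0$, either $m_k(\ell)=0$ for all $k\in S$ and the restricted norm vanishes, or $\vm(S,\ell)=\vm(S,\ell')$ for an exchange pair with $\ell'\le\ell$.

Now apply Proposition~\ref{prop:global} with $g\le\sqrt{d+1}\,\gamma$, $b=\alpha\gamma$, and $c=\alpha\sqrt d/s$. We have $2^{d/2}dc=K/s$. Since $d\ge2$, we also have $\sqrt{d+1}+2^{d/2}\sqrt d\,\alpha\le2\cdot2^{d/2}\sqrt d\,\alpha\le K$. This gives~\eqref{eq:key}.
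\end{proof}

\begin{remark}
Proposition~\ref{prop:global} has a converse. If $\X\in\mathrm P_{\le\vr}(\X+\A/\lambda)$, then $\gamma(1/\lambda)=0$ even for an exact oracle. By~\eqref{eq:control}, we then have $g=0$, and~\eqref{eq:blocks} holds with $b=0$ and $c=\sqrt d\,\lambda$. The restricted norms of the blocks therefore determine the best $\lambda$ within a factor $2^{d/2}d^{3/2}$, at every point of $\Mr$. This is a quantitative counterpart of the normal cone formula in~\cite{GPY}.
\end{remark}

\section{Rank-exchange method}\label{sec:rex}
The first method combines the step of Section~\ref{sec:step} with backtracking. It requires neither a Lipschitz constant nor a singular value threshold.

\subsection{Algorithm}
At a point $\X$ with $\A=-\nabla f(\X)$, a stepsize $s$ is accepted if it satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
f(\X)-f(\Y(s))\ge a\ip{\A}{\Y(s)-\X}.
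\end{equation}

\begin{algorithm}[ht]
\caption{Rank-exchange method}\label{alg:rex}
\begin{algorithmic}[1]
\REQUIRE $\X^{(0)}\in\Mr$, $\bar s>0$, and $\rho,a\in(0,1)$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $\X=\X^{(t)}$ and $\A=-\nabla f(\X)$. Compute all $\Gamma_k\A$, $\X_{S,\ell}$, and $\V_{S,\ell}$.
\STATE Let $s_t$ be the first of $\bar s,\rho\bar s,\rho^2\bar s,\dots$ that satisfies~\eqref{eq:armijo}.
\STATE Set $\X^{(t+1)}=\Y(s_t)$ and $\gamma_t=\gamma(s_t)$. Stop if $\gamma_t=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the method stops, we extend the sequences $\X^{(t)}$, $s_t$, and $\gamma_t$ by repeating their last values. Statements about accumulation points then cover the final iterate.

An iteration uses one gradient, at most $2^d\bar r$ oracle calls, and one line search. Each trial stepsize costs one evaluation of $f$ and no further oracle call. With the oracle of Lemma~\ref{lem:slice}, the candidates are built from a number of arithmetic operations and matrix SVDs that is polynomial in $N$. This remains true for growing $d$, since $2^d\le N$ when all $n_k\ge2$.

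\subsection{Backtracking line search}
Part (iii) of the next result follows the strategy used for PGD in~\cite{OW}. All three parts hold for any choice of the bases $U_k$ and of the oracle outputs.

\begin{proposition}\label{prop:ls}
Let $f$ be continuously differentiable.
\begin{enumerate}
\item[(i)] The line search terminates at every $\X\in\Mr$.
\item[(ii)] If $L\ge1/\bar s$ and $\nabla f$ is $L$-Lipschitz on $B[\X,2\bar s\|\nabla f(\X)\|]$, then the accepted stepsize is at least $\rho(1-a)/L$.
\item[(iii)] If $\X^*\in\Mr$ is not Bouligand stationary, then the accepted stepsizes are bounded away from zero for all $\X\in\Mr$ near $\X^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $\X_{S,\ell}\ne\X$, then $\phi_s(\X_{S,\ell}+s\V_{S,\ell})\to-\infty$ as $s\downarrow0$. So for small $s$ we have $\Y(s)=\X+s\V$, where $\V$ belongs to a finite list of tensors with $\ip{\A}{\V}=\|\V\|^2$. For each such $\V$, differentiability gives~\eqref{eq:armijo} for all small $s$.

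(ii) By Proposition~\ref{prop:step}, $\Y(s)$ lies in the ball for $s\le\bar s$, and
\[
f(\X)-f(\Y(s))\ge\ip{\A}{\Y(s)-\X}-\frac L2\|\Y(s)-\X\|^2\ge(1-Ls)\ip{\A}{\Y(s)-\X}.
\]
Every trial stepsize $s\le(1-a)/L$ is therefore accepted.

(iii) Let $\A^*=-\nabla f(\X^*)$. Choose a unit tangent vector $\V$ at $\X^*$ with $\kappa:=\ip{\A^*}{\V}/(2K)>0$. By continuity of $\nabla f$, there is $\delta>0$ such that
\[
|f(\Y)-f(\X)-\ip{\nabla f(\X)}{\Y-\X}|\le(1-a)\kappa\|\Y-\X\|\qquad\text{for all }\X,\Y\in B[\X^*,\delta].
\]
Fix a trial stepsize $s=\rho^l\bar s$ with $2s\|\A^*\|<\delta/2$. Since $\V$ is tangent, some $\Y^*\in\Mr$ close to $\X^*$ satisfies
\[
\ip{\A^*}{\Y^*-\X^*}>K\Big(\kappa\|\Y^*-\X^*\|+\frac1{2s}\|\Y^*-\X^*\|^2\Big).
\]
For $\X\in\Mr$ near $\X^*$, this strict inequality persists with $(\X,\A)$ in place of $(\X^*,\A^*)$. Then~\eqref{eq:key} forces $\gamma(s)>\kappa$. Shrinking the neighborhood, we also have $\X,\Y(s)\in B[\X^*,\delta]$. By~\eqref{eq:descent},
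\[
f(\X)-f(\Y(s))\ge\ip{\A}{\Y(s)-\X}-(1-a)\kappa\|\Y(s)-\X\|\ge a\ip{\A}{\Y(s)-\X}.
\]
The accepted stepsize is thus at least $s$.
\end{proof}

\subsection{Convergence to fixed points}
By~\eqref{eq:descent} and~\eqref{eq:armijo}, every iteration satisfies
\begin{equation}\label{eq:decrease}
f(\X^{(t)})-f(\X^{(t+1)})\ge\frac{as_t}2\gamma_t^2+\frac a{2s_t}\|\X^{(t+1)}-\X^{(t)}\|^2
\ge a\gamma_t\|\X^{(t+1)}-\X^{(t)}\|.
\end{equation}
By~\eqref{eq:key},
\begin{equation}\label{eq:certificate}
\X^{(t)}\text{ is }(K\gamma_t,\ K/s_t)\text{-stationary}.
\end{equation}
These two facts hold at every rank, so no case distinction is needed.

\begin{theorem}\label{thm:main}
Let $f$ be continuously differentiable, and let $\Omega=\{\X\in\Mr:f(\X)\le f(\X^{(0)})\}$ be compact. The iterates of Algorithm~\ref{alg:rex} have the following properties.
\begin{enumerate}
\item[(i)] Accumulation points exist, and each of them is Bouligand stationary.
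\item[(ii)] Suppose that $\nabla f$ is locally Lipschitz. Let $L\ge1/\bar s$ be a Lipschitz constant of $\nabla f$ on a ball containing $B[\X,2\bar s\|\nabla f(\X)\|]$ for all $\X\in\Omega$. Then every accumulation point $\X^*$ satisfies
\[
\X^*\in\mathrm P_{\le\vr}\big(\X^*-\lambda^{-1}\nabla f(\X^*)\big),\qquad
\lambda=\frac{KL}{\rho(1-a)}.
\]
Moreover, for every $T\ge1$, one of $\X^{(0)},\dots,\X^{(T-1)}$ is $(\eps_T,\lambda)$-stationary, where
\[
\eps_T=K\sqrt{\frac{2L\Delta}{a\rho(1-a)\,T}}.
\]
\end{enumerate}
With the oracle of Lemma~\ref{lem:slice}, $K=(2^dd^3n_3\cdots n_d)^{1/2}$ for every $\vr$.
\end{theorem}
\begin{proof}
By~\eqref{eq:decrease}, the iterates stay in $\Omega$ and $\sum_ts_t\gamma_t^2\le2\Delta/a<\infty$.

(i) Suppose that a subsequence converges to a point $\X^*$ that is not Bouligand stationary. By Proposition~\ref{prop:ls}(iii), there is $s>0$ with $s_t\ge s$ along a tail of this subsequence. Hence $\gamma_t\to0$ along it. By~\eqref{eq:certificate} and Proposition~\ref{prop:basic}(iii), $\X^*$ is $(K/s)$-stationary. It is then Bouligand stationary by Proposition~\ref{prop:basic}(ii), a contradiction.

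(ii) Proposition~\ref{prop:ls}(ii) gives $s_t\ge\rho(1-a)/L$ for all $t$. Thus $\X^{(t)}$ is $(K\gamma_t,\lambda)$-stationary, and
\[
\sum_t\gamma_t^2\le\frac{2L\Delta}{a\rho(1-a)}.
\]
It follows that $\min_{t<T}K\gamma_t\le\eps_T$ and $\gamma_t\to0$. Proposition~\ref{prop:basic}(iii) completes the proof.
\end{proof}

We turn to convergence of the whole sequence. Let $F$ equal $f$ on $\Mr$ and $+\infty$ elsewhere, and let $\partial F$ be its limiting subdifferential. The function $F$ has the \emph{Kurdyka--\L ojasiewicz (KL) property} at $\X^*$ if
\begin{equation}\label{eq:KL}
\psi'\big(f(\X)-f(\X^*)\big)\dist(0,\partial F(\X))\ge1
\end{equation}
for all $\X\in\Mr$ near $\X^*$ with $0<f(\X)-f(\X^*)<\delta$. Here $\delta>0$, and $\psi$ is some continuous concave function on $[0,\delta)$ with $\psi(0)=0$ and with a continuous positive derivative on $(0,\delta)$.

By~\cite[Theorem~3.1]{BDL}, a subanalytic function that has a closed domain and is continuous on it has this property at each critical point, with $\psi(x)=Cx^{1-\beta}$ for some $C>0$ and $\beta\in[0,1)$. One may always enlarge $\beta$ to at least $1/2$. This applies to $F$ when $f$ is semialgebraic or real analytic. The next proof verifies the conditions of the classical argument in~\cite{AMA,ABS}.

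\begin{theorem}\label{thm:KL}
In the setting of Theorem~\ref{thm:main}(i), suppose that $F$ has the KL property at an accumulation point $\X^*$. Then $\sum_t\|\X^{(t+1)}-\X^{(t)}\|<\infty$ and $\X^{(t)}\to\X^*$. If also $\nabla f$ is locally Lipschitz and $\psi(x)=Cx^{1-\beta}$, then the convergence is R-linear for $\beta=1/2$, and $\|\X^{(t)}-\X^*\|=O(t^{-(1-\beta)/(2\beta-1)})$ for $\beta\in(1/2,1)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:certificate}, the point $\X=\X^{(t)}$ minimizes the finite convex function
\[
\Y\mapsto\ip{\nabla f(\X)}{\Y-\X}+K\gamma_t\|\Y-\X\|+\frac K{2s_t}\|\Y-\X\|^2
\]
over $\Mr$. By Fermat's rule and the sum rule~\cite[10.1 and 10.10]{RW}, zero lies in the sum of $\nabla f(\X)$, the ball $B[0,K\gamma_t]$, and the limiting normal cone of $\Mr$ at $\X$. That is,
\begin{equation}\label{eq:subdiff}
\dist(0,\partial F(\X^{(t)}))\le K\gamma_t.
\end{equation}

The numbers $e_t=f(\X^{(t)})-f(\X^*)$ decrease to zero. If one of them vanishes, the sequence is eventually constant by~\eqref{eq:decrease}. Assume that all are positive. Whenever~\eqref{eq:KL} applies at $\X^{(t)}$, concavity, \eqref{eq:decrease}, and~\eqref{eq:subdiff} give
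\begin{equation}\label{eq:length}
\psi(e_t)-\psi(e_{t+1})\ge\psi'(e_t)(e_t-e_{t+1})\ge\frac aK\|\X^{(t+1)}-\X^{(t)}\|.
\end{equation}
Choose $t_0$ such that $e_{t_0}<\delta$ and $\|\X^{(t_0)}-\X^*\|+(K/a)\psi(e_{t_0})$ is less than the radius of a ball on which~\eqref{eq:KL} holds. By induction and~\eqref{eq:length}, all later iterates stay in this ball. Summing~\eqref{eq:length} gives finite length, convergence to $\X^*$, and $\|\X^{(t)}-\X^*\|\le(K/a)\psi(e_t)$ for $t\ge t_0$.

If $\nabla f$ is locally Lipschitz, then $s_t$ is bounded below. So~\eqref{eq:decrease}, \eqref{eq:KL}, and~\eqref{eq:subdiff} give $e_t-e_{t+1}\ge c\,e_t^{2\beta}$ for some $c>0$ and all $t\ge t_0$. For $\beta=1/2$, the $e_t$ decay geometrically. For $\beta>1/2$, convexity of $x^{1-2\beta}$ gives $e_{t+1}^{1-2\beta}-e_t^{1-2\beta}\ge(2\beta-1)c$, so $e_t=O(t^{-1/(2\beta-1)})$. The rates follow from the bound on $\|\X^{(t)}-\X^*\|$.
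\end{proof}

\section{Rank-exchange method with lifting}\label{sec:lift}
The tolerance $\eps_T$ in Theorem~\ref{thm:main} contains $K$ and hence depends on the dimensions. The cause is the term $b$ in~\eqref{eq:blocks}. If all $\sigma_{k,j}$ are at least $\eta>0$, then the restricted norms vanish for $\ell<\eta$, and $b$ can be absorbed into $c\,\ell$. The second method creates this situation by raising the small singular values.

\subsection{Algorithm}
The singular values can be raised in one mode without lowering those of the others.

\begin{lemma}\label{lem:lift}
Given $\X\in\Mr$, its matrices $U_k$, and $\eta>0$, one can compute with $d$ SVDs of core unfoldings a tensor $\tilde\X\in\bigotimes_k\spn(U_k)$ such that
\[
\|\tilde\X-\X\|\le\sqrt{d\bar r}\,\eta,\qquad
\tilde\sigma_{k,j}\ge\max\{\sigma_{k,j},\eta\}\quad(k\in[d],\ 1\le j\le r_k),
\]
where $\tilde\sigma_{k,j}$ are the singular values of $\tilde X_{(k)}$.
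\end{lemma}
\begin{proof}
Write $\X=\G\times_1U_1\cdots\times_dU_d$ with $\G\in\R^{r_1\times\cdots\times r_d}$. For $k=1,\dots,d$ in turn, take an SVD $G_{(k)}=\sum_{i=1}^{r_k}\xi_ix_iy_i^\top$ of the current core, and replace each $\xi_i$ by $\max\{\xi_i,\eta\}$. There are $r_k$ orthonormal vectors $y_i$ by~\eqref{eq:admissible}. Step $k$ moves the core by at most $\sqrt{r_k}\,\eta$, and $\sum_k\sqrt{r_k}\le\sqrt{d\bar r}$.

Step $k$ increases $G_{(k)}G_{(k)}^\top$ in the positive semidefinite order and makes it at least $\eta^2I$. For $j\ne k$, orthonormality of the $x_i$ gives
\[
G_{(j)}G_{(j)}^\top=\sum_i\xi_i^2\,Y_{i,j}Y_{i,j}^\top,
\]
where $Y_{i,j}$ is the mode-$j$ unfolding of $y_i$, viewed as a tensor in the modes other than $k$. This matrix does not decrease either. The bounds on the singular values follow from the monotonicity of eigenvalues.
\end{proof}

The mode-$k$ space of $\tilde\X$ is exactly $\spn(U_k)$. Thus $\tilde\X$ has the same projectors $\Pi_S$ and $\Gamma_0$ as $\X$. We write $\tilde\Gamma_k$ and $\tilde\vm(S,\ell)$ for the other objects of Section~\ref{sec:geometry} at $\tilde\X$. Algorithm~\ref{alg:lift} evaluates one gradient per iteration and no function values. Its parameter $\nu$ trades the number of iterations against the value of $\lambda$.

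\begin{algorithm}[ht]
\caption{Rank-exchange method with lifting}\label{alg:lift}
\begin{algorithmic}[1]
\REQUIRE $\X=\X^{(0)}\in\Mr$, $L>0$, $\eps>0$, and $\nu\in(0,1]$.
\STATE Set $\eps_0=\eps/\sqrt{2d}$ and $\eta=\eps_0/(4L\sqrt{d\bar r})$.
\LOOP
\STATE Set $\A=-\nabla f(\X)$. Compute $\Y(1/L)$ and $\gamma=\gamma(1/L)$.
\IF{$\gamma>\nu\eps_0$}
\STATE Replace $\X$ by $\Y(1/L)$.
\ELSE
\STATE Compute $\tilde\X$ by Lemma~\ref{lem:lift}. Let $\V$ have the largest norm among $\tilde\Gamma_1\A,\dots,\tilde\Gamma_d\A$.
\STATE If $\|\V\|\le\eps_0$, return $\tilde\X$. Otherwise replace $\X$ by $\tilde\X+\V/L$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Sufficient decrease}
Lifting may increase $f$, but the step that follows more than compensates.

\begin{proposition}\label{prop:liftdecrease}
If $\nabla f$ is $L$-Lipschitz, then every iteration of Algorithm~\ref{alg:lift} that does not return preserves feasibility and decreases $f$ by at least $\nu^2\eps^2/(10dL)$.
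\end{proposition}
\begin{proof}
The candidates are feasible, and so is $\tilde\X+\V/L$ by~\eqref{eq:rf}. Lipschitz continuity gives $f(\X)-f(\Y)\ge\phi_{1/L}(\Y)$ for all $\Y$. If $\gamma>\nu\eps_0$, the decrease is at least $\gamma^2/(2L)\ge\nu^2\eps_0^2/(2L)$.

Otherwise, $\|\Gamma_0\A\|\le\gamma\le\eps_0$, $\|\tilde\X-\X\|\le\eps_0/(4L)$, and $\|\V\|>\eps_0$. The tensor $\tilde\X-\X$ lies in the range of $\Gamma_0$ and is orthogonal to $\V$. Hence
\[
\phi_{1/L}(\tilde\X+\V/L)=\ip{\Gamma_0\A}{\tilde\X-\X}-\frac L2\|\tilde\X-\X\|^2+\frac{\|\V\|^2}{2L}
\ge\Big(-\frac14-\frac1{32}+\frac12\Big)\frac{\eps_0^2}L\ge\frac{\eps_0^2}{5L}.
\]
In both cases the decrease is at least $\nu^2\eps_0^2/(5L)=\nu^2\eps^2/(10dL)$.
\end{proof}

\subsection{Dimension-free complexity}

\begin{theorem}\label{thm:complexity}
Let $\nabla f$ be $L$-Lipschitz and let $f$ be bounded below on $\Mr$. Algorithm~\ref{alg:lift} returns an $(\eps,\lambda)$-stationary point, with $\lambda=(1+4\nu\sqrt{\bar r})KL$, after at most
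\[
1+\frac{10\,d\,L\Delta}{\nu^2\eps^2}
\]
gradient evaluations. In particular, $\nu=1/\sqrt{\bar r}$ gives $\lambda=5KL$ within $1+10d\bar rL\Delta/\eps^2$ evaluations, and $\nu=1$ gives $\lambda\le5\sqrt{\bar r}KL$ within $1+10dL\Delta/\eps^2$ evaluations.
\end{theorem}
\begin{proof}
The count follows from Proposition~\ref{prop:liftdecrease}. In the last iteration, we apply Proposition~\ref{prop:global} at the point $\tilde\X$ to the tensor $\A=-\nabla f(\X)$. The two tests of the algorithm give $g\le\sqrt{d+1}\,\eps_0$.

Let $S$ be nonempty. If $\ell<\eta$, then $\tilde\vm(S,\ell)$ has a zero entry by Lemma~\ref{lem:lift}, so $\|\Pi_S\A\|_{\tilde\vm(S,\ell)}=0$. The same lemma gives $\tilde\vm(S,\ell)\le\vm(S,\ell)$ for all $\ell$. For $\ell\ge\eta$, inequality~\eqref{eq:control} at $\X$ therefore yields
\[
\|\Pi_S\A\|_{\tilde\vm(S,\ell)}\le\alpha\big(\nu\eps_0+\sqrt d\,L\ell\big)
\le\alpha\Big(\frac{\nu\eps_0}\eta+\sqrt d\,L\Big)\ell
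=\alpha\sqrt d\,L\,(1+4\nu\sqrt{\bar r})\,\ell.
\]
So~\eqref{eq:blocks} holds at $\tilde\X$ with $b=0$ and $2^{d/2}dc=\lambda$. For all $\Y\in\Mr$, we obtain
\[
\ip{\A}{\Y-\tilde\X}\le\sqrt{d+1}\,\eps_0\|\Y-\tilde\X\|+\frac\lambda2\|\Y-\tilde\X\|^2.
\]
Finally, $\|\nabla f(\tilde\X)-\nabla f(\X)\|\le\eps_0/4$, and $\sqrt{d+1}+1/4\le\sqrt{2d}$ for $d\ge2$. This proves~\eqref{eq:stat} at $\tilde\X$.
\end{proof}

\begin{remark}
If $r_k=n_k=n$ for all $k$, then~\eqref{eq:P} is unconstrained and~\eqref{eq:stat} says that $\|\nabla f(\X)\|\le\eps$. In sufficiently high dimension, every algorithm needs $\Omega(L\Delta/\eps^2)$ evaluations in the worst case to find such a point~\cite{CDHS}. The count for $\nu=1$ is thus optimal, up to a factor $O(d)$, among bounds independent of the dimensions and ranks.
\end{remark}

\section{Sharpness of the guarantees}\label{sec:sharp}
We test the results on the approximation problem with objective
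\[
f_\B(\X)=\tfrac12\|\X-\B\|^2,
\]
for which $L=1$. It separates $\lambda$-stationarity from Bouligand stationarity, and it shows that the factor $\alpha$ cannot be avoided.

\subsection{Separation from Bouligand stationarity}\label{sec:example}
Let $d\ge3$, $n_k\ge2$, and $\vr=\mathbf 1$. Put $\E_j=e_j\otimes\cdots\otimes e_j$ and $\B=\E_1+b\,\E_2$ with $b>1$. Then
\[
f_\B(\Y)-f_\B(\E_1)=\tfrac12\|\Y-\E_1\|^2-b\,\Y(2,\dots,2).
\]
For a rank-one tensor $\Y$, the number $\Y(2,\dots,2)\,\Y(1,\dots,1)^{d-1}$ is the product of the $d$ entries that have one index equal to $2$ and all others equal to $1$. Hence $\Y(2,\dots,2)=O(\|\Y-\E_1\|^d)$ near $\E_1$, and $\E_1$ is a strict local minimizer for every $b$. It is Bouligand stationary, so GRAP-R and rfGRAP-R stop there. Yet $f_\B(\E_1)/f_\B(b\,\E_2)=b^2$ is arbitrarily large.

Taking $\Y=\E_2$ in~\eqref{eq:stat} shows that $\E_1$ is not $\lambda$-stationary for any $\lambda<b$. With $\bar s=1$ and $\rho=a=1/2$, Theorem~\ref{thm:main} gives $\lambda=4K$ independently of $b$. For $b>4K$, Algorithm~\ref{alg:rex} therefore never accumulates at $\E_1$, even when started there.

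\subsection{Optimality of the stepsize}
An approximately $\lambda$-stationary point of $f_\B$ solves the head problem for $\B$.

\begin{proposition}\label{prop:reduction}
Let $\B\ne0$, $\vm\ge\mathbf 1$, $\lambda\ge1$, and $0\le\eps\le\|\B\|/(8\lambda^2\sqrt N)$. If $\X$ is $(\eps,\lambda)$-stationary for $f_\B$ on $\Mm$, then $\X\ne0$ and
\[
\ip{\B}{\X/\|\X\|}\ge\frac{\|\B\|_\vm}{2\lambda}.
\]
\end{proposition}
\begin{proof}
Let $h=\|\B\|_\vm=\ip{\B}{\Z}$ with $\Z\in\Mm$ of unit norm, and let $x=\|\X\|$. Testing the entry of largest magnitude gives $h\ge\|\B\|/\sqrt N$, so $\eps\le h/(8\lambda^2)$. If $x=0$, then~\eqref{eq:stat} with $\Y=t\Z$ and $t\downarrow0$ gives $h\le\eps$, which is impossible.

Taking $\Y=(1\pm t)\X$ and $t\downarrow0$ gives $|\ip{\B-\X}{\X}|\le\eps x$. Thus $v:=\ip{\B}{\X}/x\ge x-\eps$. Taking $\Y=x\Z$ and writing $z=\ip{\X}{\Z}\ge-x$, we get
\[
xh-xz-\eps x\le2\eps x+\lambda(x^2-xz).
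\]
Therefore
\[
h\le(2\lambda-1)x+3\eps\le(2\lambda-1)v+(2\lambda+2)\eps\le(2\lambda-1)v+\frac h{2\lambda}.
\]
Rearranging gives $h\le2\lambda v$.
\end{proof}

In parts (i) and (ii) of the next theorem, running time counts arithmetic operations and matrix SVDs, and $\alpha$ and $\lambda$ may depend on the dimensions and on $\vr$. Part (iii) concerns the Turing model. It uses a result of Barak et al.~\cite[Theorems~2.5 and~9.4]{BBHKSZ}: under the exponential time hypothesis (ETH), for each $c\in(0,1/2)$, the $2\to4$ norm of an $n\times n$ matrix cannot be approximated within a factor $\exp(\log^cn)$ in polynomial time.

\begin{theorem}\label{thm:sharp}
Fix $d$.
\begin{enumerate}
\item[(i)] Suppose that there is a polynomial-time $\alpha$-head oracle. Let $\mathbf 1\le\vm\le\vr$, and let $f$ be as in Theorem~\ref{thm:complexity}. From an initial guess in $\Mm$, an $(\eps,\,5\cdot2^{d/2}d^{3/2}\alpha L)$-stationary point on $\Mm$ can be found with time and gradient count polynomial in $N$ and $L\Delta/\eps^2$.
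\item[(ii)] Conversely, let $\lambda\ge1$. Suppose that an $(\eps,\lambda)$-stationary point of $f_\B$ on $\Mm$ can be found in time polynomial in $N$ and $1/\eps$, for all $\|\B\|\le1$ and $\mathbf 1\le\vm\le\vr$. Then there is a polynomial-time $2\lambda$-head oracle.
\item[(iii)] Assume ETH. Fix $d\ge3$, $\vr$, and $c\in(0,1/2)$, and let $n_1=\cdots=n_d=n$. No algorithm finds an $(\eps,\exp(\log^cn))$-stationary point of $f_\B$ on $\Mr$, for all rational $\B$ with $\|\B\|\le1$, in time polynomial in the input size and $1/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:complexity} applied to $\Mm$. For (ii), if $\lambda>\sqrt N$, use Lemma~\ref{lem:slice}. Otherwise scale $\B\ne0$ so that $1/2\le\|\B\|\le1$, and apply Proposition~\ref{prop:reduction} with $\eps=1/(16N^2)$.

For (iii), we use the relation between the $2\to4$ norm and the spectral norm from~\cite{BBHKSZ}. Let $M\ne0$ have rows $a_1^\top,\dots,a_n^\top$, and put
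\[
\B=\sum_{i=1}^na_i\otimes a_i\otimes e_i\otimes e_1^{\otimes(d-3)}.
\]
By the Cauchy--Schwarz inequality,
\[
\|\B\|_{\mathbf 1}^2=\max_{\|x\|=\|y\|=1}\sum_i\ip{a_i}{x}^2\ip{a_i}{y}^2
=\max_{\|x\|=1}\sum_i\ip{a_i}{x}^4=\|M\|_{2\to4}^4.
\]
Expanding a Tucker core into its entries gives
\begin{equation}\label{eq:compare}
\|\B\|_{\mathbf 1}\le\|\B\|_\vr\le\sqrt{r_1\cdots r_d}\,\|\B\|_{\mathbf 1}.
\end{equation}
Scale $\B$ and choose $\eps$ as in (ii). By Proposition~\ref{prop:reduction} and~\eqref{eq:compare}, an algorithm as in (iii) would approximate $\|M\|_{2\to4}$ within a factor $O(\exp(\frac12\log^cn))$ in polynomial time. This contradicts the cited result.
\end{proof}

Theorem~\ref{thm:sharp} shows that our dependence on $\alpha$ is optimal. It does not show that the ratio $n^{(d-2)/2}$ of Lemma~\ref{lem:slice} is optimal. Up to logarithmic factors, that ratio is the best known worst-case guarantee for the spectral norm; see~\cite[\S2.4]{THZ}. By Proposition~\ref{prop:reduction} and~\eqref{eq:compare}, a polynomial-time method with a smaller exponent of $n$ in $\lambda$, for any one fixed $\vr$, would improve that guarantee.

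\section{Conclusion and perspectives}\label{sec:conclusion}
With polynomial-time iterations, Bouligand stationarity on Tucker tensor varieties can be strengthened to the fixed-point property of exact projected gradient descent at an explicit stepsize. The same analysis gives convergence of the whole sequence under the KL property and a gradient count independent of the dimensions. For fixed order, the loss in the stepsize relative to PGD equals, up to a constant factor, the loss in approximating restricted norms.

The results are theoretical, and we report no numerical experiments. The oracle of Lemma~\ref{lem:slice} works with full gradient blocks, so large sparse problems call for a cheaper one. Such an oracle may enlarge $\lambda$, but it leaves the count in Theorem~\ref{thm:complexity} unchanged. We do not know whether the factor $2^{d/2}$ in $K$ is needed, or whether the two choices of $\nu$ can be merged into one guarantee free of $\bar r$. It is also natural to ask for an analogue of Proposition~\ref{prop:global} in the tensor train format, where the subspaces are nested and the product basis used here is unavailable.

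\end{document}
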